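# The Limits of Sampling: Tight Round Bounds in Private ERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Liu and Lu showed that one sample from the regularized exponential mechanism attains a rank-dependent risk in private convex ERM, provided that the bound $G_k$ on the gradients outside a rank-$k$ subspace is very small. They asked whether a larger $G_k$ can be tolerated. We study this question for all algorithms that learn about the data through $r$ adaptive rounds of private exponential mechanisms, with arbitrary priors, temperatures and post-processing. In a polynomial range of parameters, we show that the optimal risk of such algorithms, for minimizers in the unit ball, is
$$\Theta\Big(\frac{(G\sqrt k+G_k\sqrt d)\sqrt{\log(1/\delta)}}{n\epsilon}+\frac{G_k}{\sqrt r}\Big).$$
The last term is the new lower bound. It holds even if the subspace is known, exponentially many samples are drawn, and every sample receives the whole privacy budget. Sampling therefore reduces the error due to $G_k$ no faster than subgradient descent, and it can need polynomially many rounds to reach the minimax rate. For polynomially decaying coefficients, subpolynomially many rounds cannot improve the exponent of a single sample, although that exponent is not optimal.

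## 1 Introduction

An algorithm is $(\epsilon,\delta)$-differentially private (DP) [DMNS06] if replacing one record can raise the probability of an event from $p$ to at most $e^\epsilon p+\delta$. In private empirical risk minimization (DP-ERM) each record is a convex loss $\ell_i:\mathbb R^d\to\mathbb R$, and the task is to minimize
$$L(\theta)=\frac1n\sum_{i=1}^n\ell_i(\theta).$$
The *risk* of an output $\hat\theta$ is $\mathbb E L(\hat\theta)-\min L$. Throughout, norms are Euclidean, $\lesssim$ hides universal constants, and
$$0<\epsilon\le1,\qquad 0<\delta\le(\epsilon/30)^2,\qquad \kappa=\log(1/\delta),\qquad N=n\epsilon/\sqrt\kappa .$$

For $G$-Lipschitz losses with minimizers of norm at most $C$, the optimal risk is of order $GC\sqrt d/N$ when $\kappa\lesssim d\le N^2$ and $\delta\le n^{-2}$ [BST14, SU16, LLL]. A single sample from a Gibbs distribution attains it [GLL22]. We ask what remains of this power when the gradients are much larger in some directions than in others.

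### 1.1 Losses and sampling algorithms

Let $P_j$ be the projection onto the first $j$ coordinates, and fix $G=G_0\ge G_1\ge\dots\ge G_d=0$.

**Assumption 1.1** (Restricted Lipschitz continuity [LLH+22]). Every $\ell_i$ is convex, and each of its subgradients $g$ satisfies $\|(I-P_j)g\|\le G_j$ for all $j$.

**Assumption 1.2** (Prior knowledge). Each $\ell_i$, and also $L$, has a minimizer over $\mathbb R^d$ of norm at most $C$.

A dataset satisfying both assumptions is *admissible*.

**Definition 1.3** (Sampling algorithm). A *call* consists of a Borel measure $\nu$ on $\mathbb R^d$ and weights $\eta_1,\dots,\eta_n\ge0$. It returns a fresh sample from the distribution proportional to
$$\exp\Big(-\sum_i\eta_i\ell_i(\theta)\Big)\,\nu(d\theta).$$
The call is *legal* if, on admissible datasets, this distribution is well defined and the mechanism is $(\epsilon,\delta)$-DP.

For $q\ge r\ge1$, an *$(r,q)$-sampling algorithm* makes at most $q$ legal calls in $r$ rounds and has no other access to the data. The calls of each round, and the final output, are arbitrary randomized functions of the answers from earlier rounds.

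The prior $\nu$ need not be log-concave. It may be discrete or supported on a subspace, and it may depend on the projections $P_j$. The model thus contains every regularizer and every preconditioner. It also contains annealing, averaging of samples, and repeated sampling from shrinking sets. We call $\eta=\sum_i\eta_i$ the inverse temperature of a call.

Let $\mathcal R(r,q)$ be the infimum of the worst-case risk on admissible datasets, taken over $(r,q)$-sampling algorithms whose output is itself $(\epsilon,\delta)$-DP.

### 1.2 Motivations

Lee, Liu and Lu [LLL, Theorem 2.2] show that one call with a Gaussian prior has risk $O(GC\sqrt k/N)$ when $G_k\le G/(n\epsilon\sqrt d)$. Their first open problem is to weaken this condition. A sharper analysis might do so, but so might a different prior or a few more samples.

> **Question 1:** *How large can $G_k$ be if some algorithm with $r$ rounds of sampling is to keep the risk $O(GC\sqrt k/N)$?*

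In the standard Euclidean problems, the optimal rates follow from one exponential mechanism or a short sequence of them [BST14, GLL22, GTU22]. One might expect the same under Assumption 1.1.

> **Question 2:** *Do a few rounds of sampling always reach the minimax rate?*

### 1.3 Our contributions

**Question 1:** When $k$ and $d/k$ exceed fixed powers of $r$, the largest tolerable value is
$$G_k\asymp G\min\{\sqrt{rk}/N,\ \sqrt{k/d}\}.$$
Corollary 3.2 gives the exact conditions. The main step is a lower bound for all sampling algorithms (Theorem 3.1). An algorithm that alternates between two temperatures matches it (Theorem 2.1).

**Question 2:** No. For some coefficients $(G_j)$ the best risk is $\Theta(GC/\sqrt{Nr})$ for every $r\le N^{1/5}$, and the minimax rate is reached only at the end of this range. For $G_j=G(j+1)^{-c}$ with $c>1/2$, the best risk with $N^{o(1)}$ rounds is $GC\,N^{-2c/(1+2c)+o(1)}$, whereas a private gradient method attains $O(GC/N)$ (Corollary 3.3).

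| Article | Rounds | Uses $P_k$? | Bound on $G_k/G$ for risk $O(GC\sqrt k/N)$ |
|---|---|---|---|
| [LLL] | 1 | no | $1/(n\epsilon\sqrt d)$ is sufficient |
| Theorem 2.1 | $r$ | yes | $O(\min\{\sqrt{rk}/N,\sqrt{k/d}\})$ is sufficient |
| Corollary 3.2 | $r$ | either | the same bound is necessary |

### 1.4 Related work

The exponential mechanism is due to McSherry and Talwar [MT07]. It was applied to convex ERM in [BST14], regularized in [GLL22, GLL+23], and iterated in [GTU22]. Rank-dependent bounds for noisy gradient descent appear in [SSTT21, LLH+22], and the exponent $2c/(1+2c)$ is the one that [LLH+22] obtain for DP-SGD. Noise shaped to the gradient geometry is studied in [ADF+21].

Existing oracle lower bounds in private optimization count function values [GLL22] or gradients passed through a private oracle [MN25]. Those are local queries. A call in our model is global: when all coefficients are equal, one call already solves the problem optimally. We know of no earlier lower bound on the number of adaptive rounds of exponential mechanisms.

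Our hard instance builds on Nemirovski's maximum of shifted linear functions [Nem94] and its randomized versions [WS16, BJL+19]. The new feature is that each level hides two vectors, chosen so that every private call, at any temperature, misses at least one of them. As in [SU16], group privacy supplies the dependence on $\log(1/\delta)$.

## 2 Upper bound via sampling at two temperatures

Fix $k\in[d]$ and write $\theta=(x,y)$ with $x\in\mathbb R^k$. The algorithm updates $x$ by sampling near its previous value. It updates $y$ with a much colder and narrower call, whose displacement serves as a noisy gradient. If $G_k=0$, we run it with $r=1$. The parameters are
$$J=\lceil r/2\rceil,\qquad \beta=\frac{N}{6\sqrt J},\qquad \sigma=\frac{C}{\sqrt{kJ}},\qquad \eta=\frac{\beta}{G\sigma},$$
$$\rho=\frac1{4J\eta G_k(\sqrt d+\beta)},\qquad \eta'=\frac{\beta}{G_k\rho},\qquad \alpha=\frac{C}{G_k\sqrt{J(1+d/\beta^2)}}.$$

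> **Algorithm 1** (Two-temperature sampling). Set $x_0=0$ and $y_1=0$. For $t=1,\dots,J$:
>
> 1. Sample $x_t$ with density proportional to $\exp\big(-\eta L(x,y_t)-\|x-x_{t-1}\|^2/2\sigma^2\big)$.
> 2. If $t<J$, sample $y'$ with density proportional to $\exp\big(-\eta'L(x_t,y)-\|y-y_t\|^2/2\rho^2\big)$. Set $\hat g_t=(y_t-y')/(\eta'\rho^2)$ and $y_{t+1}=y_t-\alpha\hat g_t$.
>
> Output $\hat\theta=\frac1J\sum_t(x_t,y_t)$.

**Theorem 2.1.** *Algorithm 1 makes at most $r$ legal calls and is $(\epsilon,\delta)$-DP as a whole. Its risk on every admissible dataset is*
$$O\Big(\frac{GC\sqrt k}{N}+\frac{G_kC\sqrt d}{N}+\frac{G_kC}{\sqrt r}\Big).$$
*For $r=1$ the risk is also $O(GC\sqrt k/N+G_kC)$.*

Alternating methods can stall at the kinks of a non-smooth function. To rule this out, we view both steps as acting on the convex surrogate
$$\tilde L(x,y)=-\frac1{\eta'}\log\mathbb E_{\zeta\sim\mathcal N(0,I)}\exp\big(-\eta'L(x,y+\rho\zeta)\big).$$

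**Lemma 2.2.** *The function $\tilde L$ is convex, Lipschitz, and differentiable in $y$, and $\sup|\tilde L-L|\le1/(4J\eta)$. Given $(x_t,y_t)$ and the past,*
$$\mathbb E\hat g_t=\nabla_y\tilde L(x_t,y_t),\qquad \mathbb E\|\hat g_t\|^2\le G_k^2(1+d/\beta^2).$$

Step 1 behaves like a proximal step with an additive error of $k/\eta$.

**Lemma 2.3.** *Let $F$ be convex and Lipschitz on $\mathbb R^k$. Let $x$ have density proportional to $\exp(-\eta F(x)-\|x-x'\|^2/2\sigma^2)$. Then for every $x^*$,*
$$\eta\,\mathbb E\langle\nabla F(x),x-x^*\rangle\le k+\frac{\|x'-x^*\|^2-\mathbb E\|x-x^*\|^2}{2\sigma^2}.$$

The proofs are in Appendix C.

## 3 Lower bound for all sampling algorithms

Define $\phi(s)=\min\{s,\sqrt{s\kappa}\}/(n\epsilon)$, so that $\phi(s)=\sqrt s/N$ for $s\ge\kappa$. Our main result is the following.

**Theorem 3.1.** *There is a universal constant $A$ with the following property. Let $k,m$ be integers with $k\ge Ar^3\log(2q)$ and $2k\le m\le d$. Then every $(r,q)$-sampling algorithm has, on some admissible dataset, risk*
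$$\Omega\Big(\frac{C}{\sqrt r}\,\min\big\{G_{m-1},\ G_{k-1}\,\phi(m/r^3)\big\}\Big).$$

The theorem charges nothing for composition. Each of the $q$ calls may use the full budget $(\epsilon,\delta)$.

The hypothesis of [LLL] constrains only $G$ and $G_k$. In that case our two bounds match.

**Corollary 3.2.** *Let $G_j=G$ for $j<k$ and $G_j=G_k$ for $k\le j<d$. Suppose that $\delta\le n^{-2}$, $k\ge A\max\{\kappa,r^3\log(2q)\}$, and $2kr^3\le d\le N^2$.*

*(a) If $G_k\le G\sqrt d/(Nr^{3/2})$, then*
$$\mathcal R(r,q)=\Theta\Big(\frac{GC\sqrt k}{N}+\frac{G_kC\sqrt d}{N}+\frac{G_kC}{\sqrt r}\Big).$$

*(b) Along any sequence of parameters with $d/(kr^4)\to\infty$,*
$$\mathcal R(r,q)=O\Big(\frac{GC\sqrt k}{N}\Big)\iff G_k=O\Big(G\min\Big\{\frac{\sqrt{rk}}N,\sqrt{\frac kd}\Big\}\Big).$$

For example, take $\epsilon=1$, $\delta=n^{-2}$, $k\asymp N^{4/5}$, $d\asymp N^{9/5}$ and $G_k=G/\sqrt N$. Part (a) gives $\mathcal R(r,q)=\Theta(GC/\sqrt{Nr})$ for all $r\le N^{1/5}$, even with $q=\exp(\Omega(N^{1/5}))$ calls. The minimax rate over all private algorithms is $\Theta(GCN^{-3/5})$, by Fact B.4 and Theorem 2.1. So $\Theta(N^{1/5})$ rounds are necessary and sufficient to reach it.

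**Corollary 3.3.** *Fix $c>1/2$, and let $G_j=G(j+1)^{-c}$ for $j<d$. Let $N\to\infty$ with $d\ge N^{2/(1+2c)}$, and with $\kappa$, $r$ and $\log q$ all at most $N^{o(1)}$. Then*
$$\mathcal R(r,q)=GC\,N^{-2c/(1+2c)+o(1)},$$
*and one call attains this rate. Noisy gradient descent with suitably shaped noise has risk $O_c(GC/N)$.*

The proof of Theorem 3.1 has two parts, described next. The details are in Appendix D.

### 3.1 Privacy forces concentration

In [GLL22], concentration of a Gibbs measure is used to prove privacy. We need a converse that holds for every prior. The definition of approximate DP does not directly control events of probability far below $\delta$. Along an exponential family, however, it does control exponential moments.

**Lemma 3.4.** *Let $X$ be a random variable under a probability measure $\pi$. Suppose that $Z_i=\mathbb E_\pi e^{iX}$ is finite for all integers $|i|\le n$, and put $\pi_i=e^{iX}\pi/Z_i$. Suppose that $\pi_i$ and $\pi_{i+1}$ are $(\epsilon,\delta)$-indistinguishable for $-n\le i<n$. Then for every $j\in[n]$,*
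$$\log\mathbb E_\pi e^{j(X-\mathbb E_\pi X)}\le4j\epsilon+8j^2\epsilon^2/\kappa .$$

### 3.2 The hard instance

**Motivation and main idea.** A call has only one temperature. A hot call cannot find a random direction in the large block $y$, because the gain in energy does not pay for the loss in entropy. A cold call can. But a cold call must remain private against records that are steep in the small block $x$, and Lemma 3.4 then confines each linear function of $x$ to a short interval. We build a loss with $r+1$ levels, where passing a level requires finding a new direction in both blocks at once.

**Construction.** By rescaling, assume $C=3$. Let $x$ be the first $k$ coordinates of $\theta$, and let $y$ be the next $m_0=m-k$. The losses ignore the remaining coordinates. Write $\Gamma=G_{k-1}$ and $\gamma=G_{m-1}$, and assume $\gamma>0$, since otherwise there is nothing to prove. Set
$$T=r+1,\qquad\tau=\frac1{24T^{3/2}},\qquad M=m_0\tau^2,\qquad a=2^{-15}\min\{\gamma,\Gamma\phi(M)\},\qquad p=e^{-k\tau^2/512}.$$
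We take $A$ large enough that $p\le1/(40q^2)$. In particular, $M\ge k\tau^2\ge1$.

Draw independent uniform unit vectors $u_1,\dots,u_T\in\mathbb R^k$ and $v_1,\dots,v_T\in\mathbb R^{m_0}$. Define
$$f_0(\theta)=\tfrac\Gamma2(\|x\|-1)_++4a(\|y\|-1)_+-a,\qquad h_t(\theta)=\max\{\langle u_t,x\rangle,\langle v_t,y\rangle\},$$
$$f_t=\max\{f_{t-1},\ a(h_t-2t\tau)\},\qquad \bar f_t=\max\{f_{t-1},\ a(\tau-2t\tau)\}.$$
The hard dataset consists of $n$ copies of $f=f_T$. The function $\bar f_t$ is a stand-in for $f_t$ that does not depend on $(u_t,v_t)$. Let $B=\{\theta:\|x\|\le2,\ \|y\|\le2\}$.

**Lemma 3.5.** *Let $F$ be any one of the functions $f_t,\bar f_t$. Outside $B$ we have $F=f_0>0$. Every dataset of the form $\ell_i=F+\langle w_i,x\rangle$ with $\|w_i\|\le\Gamma/4$ is admissible.*

For a given call, write $\pi_F\propto e^{-\eta F}\nu$ for its output law on $n$ copies of $F$. The key lemma says that no legal call sees past the next level.

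**Lemma 3.6.** *Fix $t\le r$, the vectors $(u_s,v_s)_{s<t}$, and a legal call. Taking the expectation over $(u_s,v_s)_{s\ge t}$,*
$$\mathbb E\,\mathrm{TV}(\pi_f,\pi_{f_t})\le5Tp .$$

After $r$ rounds the algorithm therefore knows almost nothing about level $T$, and this costs it $\Omega(a/\sqrt T)$.

## A Conclusion and limitation

Under restricted Lipschitz continuity, the optimality of a single Gibbs sample is lost, and no choice of priors restores it within a few rounds. In the range of Corollary 3.2(b), $r$ rounds increase the tolerable $G_k$ by a factor $\Theta(\sqrt r)$, until the limit that applies to all private algorithms is reached.

The results have three limitations.

1. The bounds match up to constants only in the stated range. We do not determine the exact trade-off when $r$ exceeds about $k^{1/3}$, or when the second term in the minimum of Theorem 3.1 is the smaller one.
2. Our upper bounds use the projections, while the mechanism of [LLL] does not. The lower bound covers both kinds of algorithm, but we do not claim that it can be matched without knowing $P_k$.
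3. The lower bound concerns individually private calls on weighted sums of the given losses. It does not cover other scores, such as a partial minimum of $L$, or non-private calls followed by output perturbation.

## B Preliminary

A mechanism is $w$-GDP if its outputs on neighboring datasets are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(w,1)$.

**Fact B.1** ([GLL22, Theorem 4.1] and [DRS22]).

- Suppose that each $F_D$ is $\mu$-strongly convex and that $F_D-F_{D'}$ is $H$-Lipschitz for neighboring $D,D'$. Then sampling from $e^{-F_D}$ is $(H/\sqrt\mu)$-GDP.
- Adding $\mathcal N(0,\Sigma)$ to a statistic of sensitivity $w$ in the norm $\|\Sigma^{-1/2}\cdot\|$ is $w$-GDP.
- An adaptive composition of $w_i$-GDP mechanisms is $(\sum_iw_i^2)^{1/2}$-GDP.
- A $w$-GDP mechanism is $(w^2/2+w\sqrt{2\kappa},\delta)$-DP. In particular, it is $(\epsilon,\delta)$-DP if $w\le\epsilon/(2\sqrt\kappa)$.

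**Fact B.2** (Prékopa, Brascamp–Lieb, and Gaussian concentration). Marginals of log-concave functions are log-concave. A $\mu$-strongly log-concave distribution has covariance at most $I/\mu$. A standard Gaussian $\zeta$ in at most $d$ dimensions satisfies $\mathbb Ee^{\beta\|\zeta\|}\le e^{\beta\sqrt d+\beta^2/2}$ for $\beta\ge0$.

**Fact B.3.** If $u$ is a uniform unit vector in $\mathbb R^k$, then $\mathbb Ee^{\langle u,z\rangle}\le e^{\|z\|^2/2k}$ for all $z$. Hence $\Pr[\langle u,z\rangle>s]\le e^{-ks^2/2\|z\|^2}$ for $s>0$.

**Fact B.4** ([LLL, Theorem 3.1], building on [BST14, SU16]). Let $n,d'$ be large enough and $2^{-O(n)}<\delta<o(1/n)$. Consider $H$-Lipschitz convex losses on $\mathbb R^{d'}$ satisfying Assumption 1.2. Every $(\epsilon,\delta)$-DP algorithm has worst-case risk $\Omega(HC\sqrt{d'}/N)$ in the range $A\kappa\le d'\le N^2$. We use this fact only for $\delta\le n^{-2}$, and Theorem 3.1 does not depend on it.

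## C Omitted proof for Section 2

### C.1 Proof of Lemma 2.2

The function $(x,y,\zeta)\mapsto\exp(-\eta'L(x,y+\rho\zeta)-\|\zeta\|^2/2)$ is log-concave, so $\tilde L$ is convex. It inherits from $L$ the Lipschitz constants $G$ in $x$ and $G_k$ in $y$.

We have $\eta'|L(x,y+\rho\zeta)-L(x,y)|\le\beta\|\zeta\|$. Jensen's inequality in one direction and Fact B.2 in the other give
$$|\tilde L-L|\le\frac{\beta\sqrt d+\beta^2/2}{\eta'}\le G_k\rho(\sqrt d+\beta)=\frac1{4J\eta}.$$

Up to a constant factor,
$$e^{-\eta'\tilde L(x,y)}=\int e^{-\eta'L(x,y')-\|y'-y\|^2/2\rho^2}\,dy'.$$
Differentiating in $y$ yields $\nabla_y\tilde L(x_t,y_t)=\mathbb E\hat g_t$, and so $\|\mathbb E\hat g_t\|\le G_k$. The law of $y'$ is $\rho^{-2}$-strongly log-concave. Therefore $\operatorname{tr}\operatorname{Cov}(\hat g_t)\le d/(\eta'\rho)^2=G_k^2d/\beta^2$. ∎

### C.2 Proof of Lemma 2.3

Let $V(x)=\eta F(x)+\|x-x'\|^2/2\sigma^2$. Integration by parts gives $\mathbb E\langle\nabla V(x),x-x^*\rangle=k$. Now substitute $\nabla V=\eta\nabla F+(x-x')/\sigma^2$ and use
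$$2\langle x-x',x-x^*\rangle\ge\|x-x^*\|^2-\|x'-x^*\|^2.\qquad∎$$

### C.3 Proof of Theorem 2.1

**Privacy guarantee.** The algorithm makes $2J-1\le r$ calls, each with a Gaussian prior on an affine subspace. By Fact B.1, Step 1 is $(2\eta G\sigma/n)$-GDP and Step 2 is $(2\eta'G_k\rho/n)$-GDP. Both parameters equal $2\beta/n$. The composition has parameter at most $2\beta\sqrt{2J}/n\le\epsilon/(2\sqrt\kappa)$. So each call, and the algorithm as a whole, is $(\epsilon,\delta)$-DP.

**Utility guarantee.** Let $\theta^*=(x^*,y^*)$ minimize $L$, with $\|\theta^*\|\le C$. Consider an idealized run in which Step 1 uses $\tilde L$ in place of $L$. For the analysis, also perform Step 2 at $t=J$, which does not affect the output.

Given the past, $x_t$ has a density. Almost surely, then, all partial derivatives of the convex function $\tilde L$ exist at $(x_t,y_t)$, so it is differentiable there. This gives
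$$\tilde L(x_t,y_t)-\tilde L(\theta^*)\le\langle\nabla_x\tilde L(x_t,y_t),x_t-x^*\rangle+\langle\nabla_y\tilde L(x_t,y_t),y_t-y^*\rangle .$$
Take expectations and average over $t$. By Lemma 2.3 and telescoping, the first term contributes at most
$$\frac1\eta\Big(k+\frac{C^2}{2\sigma^2J}\Big)=\frac{3k}{2\eta}=\frac{9GC\sqrt k}{N}.$$
For the second term, expanding $\|y_{t+1}-y^*\|^2$ and summing gives
$$\sum_t\langle\hat g_t,y_t-y^*\rangle\le\frac{C^2}{2\alpha}+\frac\alpha2\sum_t\|\hat g_t\|^2.\tag{1}$$
By Lemma 2.2, this term contributes at most
$$G_kC\sqrt{\frac{1+d/\beta^2}{J}}\le G_kC\Big(\frac1{\sqrt J}+\frac{6\sqrt d}N\Big).$$
By convexity, the sum of the two contributions bounds $\mathbb E\tilde L(\hat\theta)-\tilde L(\theta^*)$. Passing from $\tilde L$ to $L$ adds at most $1/(2J\eta)\le3GC/N$.

It remains to compare the two runs. By Lemma 2.2, the density in a true Step 1 is at most $e^{1/(2J)}$ times its idealized counterpart. Step 2 is the same in both runs. So the true law of the trajectory is at most $e^{1/2}$ times the idealized law. Since $L(\hat\theta)-L(\theta^*)\ge0$, the true risk is at most $e^{1/2}$ times the idealized risk.

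For $r=1$, apply Lemma 2.3 directly to $F=L(\cdot,0)$, and use $L(x^*,0)\le L(\theta^*)+G_kC$. ∎

## D Omitted proof for Section 3

### D.1 Proof of Lemma 3.4

For $-n\le i<n$ put $b_i=\log(Z_{i+1}/Z_i)$, so that $d\pi_{i+1}/d\pi_i=e^{X-b_i}$. For the event $E=\{X>b_i+2\epsilon\}$,
$$e^{2\epsilon}\pi_i(E)\le\pi_{i+1}(E)\le e^\epsilon\pi_i(E)+\delta,$$
and therefore $\pi_i(E)\le\delta/\epsilon$. For the event $E=\{X<b_i-2\epsilon\}$,
$$\pi_i(E)\le e^\epsilon\pi_{i+1}(E)+\delta\le e^{-\epsilon}\pi_i(E)+\delta,$$
and therefore $\pi_i(E)\le2\delta/\epsilon$. Thus $E_i=\{|X-b_i|>2\epsilon\}$ satisfies $\pi_i(E_i)\le3\delta/\epsilon<1/2$.

Let $s_0=\lceil\kappa/2\epsilon\rceil$. For $0\le s\le s_0$ with $i+s<n$, group privacy gives
$$\pi_{i+s}(E_i)\le e^{s\epsilon}\big(\pi_i(E_i)+\delta/\epsilon\big)\le4e\sqrt\delta/\epsilon<1/2 .$$
Under $\pi_{i+s}$, both $E_i$ and $E_{i+s}$ have probability below $1/2$. Some point lies in neither event, so $|b_{i+s}-b_i|\le4\epsilon$. Chaining this bound, for $0\le i<j$,
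$$b_i-b_{-1}\le4\epsilon\lceil j/s_0\rceil\le4\epsilon(1+2j\epsilon/\kappa).$$
By Jensen's inequality, $b_{-1}=-\log\mathbb E_\pi e^{-X}\le\mathbb E_\pi X$. Hence
$$\log Z_j-j\,\mathbb E_\pi X\le\sum_{i=0}^{j-1}(b_i-b_{-1})\le4j\epsilon+8j^2\epsilon^2/\kappa.\qquad∎$$

### D.2 Proof of Lemma 3.5

Note that $16a\le\gamma\le\Gamma$. Suppose $R=\max\{\|x\|,\|y\|\}>2$. Then $f_0\ge4a(R-1)-a\ge aR$, while $h_t\le R$ for all $t$. Hence $F=f_0>0$ outside $B$.

Let $\|w\|\le\Gamma/4$. The function $F+\langle w,x\rangle$ is convex. Its subgradients have $x$-part of norm at most $3\Gamma/4$ and $y$-part of norm at most $4a\le\gamma/4$. So the part beyond the first $j$ coordinates has norm at most $\Gamma\le G_j$ for $j<k$. It has norm at most $\gamma\le G_j$ for $k\le j<m$, and it vanishes for $j\ge m$. This is Assumption 1.1.

While $\|x\|>2$, shrinking $x$ radially decreases $F+\langle w,x\rangle$. The same holds for $y$ while $\|y\|>2$. So there is a minimizer of norm at most $2\sqrt2<C$. The average of the losses has the same form, and Assumption 1.2 follows. ∎

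### D.3 Proof of Lemma 3.6

**Step 1: reduction to one event.** Since $f\ge f_t$, the normalizing constant of $\pi_f$ is at most that of $\pi_{f_t}$. Hence $\pi_f\ge\pi_{f_t}$ as measures on $\{f=f_t\}$, and
$$\mathrm{TV}(\pi_f,\pi_{f_t})\le\pi_{f_t}(f\ne f_t).$$
If $f(\theta)\ne f_t(\theta)$, then $\theta\in B$ and $h_s(\theta)>h_t(\theta)+2\tau$ for some $s>t$. So either $h_s(\theta)>\tau$ for some $s>t$, or $\theta$ belongs to
$$S=\{\theta\in B:h_t(\theta)<-\tau\}.$$
For fixed $\theta\in B$, Fact B.3 and $m_0\ge k$ give $\Pr[h_s(\theta)>\tau]\le2p$. The measure $\pi_{f_t}$ does not depend on $(u_s,v_s)_{s>t}$, so the first alternative contributes at most $2(T-1)p$ in expectation. As $T\ge2$, it now suffices to prove $\mathbb E\,\pi_{f_t}(S)\le7p$.

**Step 2: change of measure.** Let $\bar\pi=\pi_{\bar f_t}$, which does not depend on $(u_t,v_t)$. Then $\pi_{f_t}(S)=U/W$, where
$$U=\mathbb E_{\bar\pi}\big[e^{\eta(\bar f_t-f_t)}\mathbf 1_S\big],\qquad W=\mathbb E_{\bar\pi}\big[e^{\eta(\bar f_t-f_t)}\big].$$
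We have $f_t\le\bar f_t$ outside the set $\{\theta\in B:h_t>\tau\}$, whose expected $\bar\pi$-mass is at most $2p$. By Markov's inequality,
$$\Pr[W<1/2]\le4p.\tag{2}$$
On $S$ we have $\bar f_t-f_t\le a(\tau-h_t)\le-2ah_t$ and $\tau<-h_t\le2$. So for every $\lambda\ge4\eta a$ we have $U\le\mathbb E_{\bar\pi}[e^{-\lambda h_t/2}\mathbf 1_S]$, and consequently
$$U\le e^{-\lambda\tau/2}\,\mathbb E_{\bar\pi}\big[e^{-\lambda h_t}\mathbf 1_B\big]\qquad\text{and}\qquad U\le e^{\lambda}\,\bar\pi(B).\tag{3}$$

**Step 3: hot calls, $\eta a\le m_0\tau/32$.** Take $\lambda=m_0\tau/8$, which is at least $4\eta a$. Use $h_t\ge\langle v_t,y\rangle$ in (3) and average over $v_t$. Since $\|y\|\le2$ on $B$, Fact B.3 gives
$$\mathbb EU\le\exp(-\lambda\tau/2+2\lambda^2/m_0)=e^{-M/32}\le p .$$
Together with (2), this yields $\mathbb E\,\pi_{f_t}(S)\le4p+2p$.

**Step 4: cold calls, $\eta a>m_0\tau/32$.** Put
$$j=\min\{n,\lfloor n\phi(M)\rfloor\},\qquad\lambda=\frac{\eta\Gamma j}{8n}.$$
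Since $n\phi(M)\ge1$, we have $j\ge1$ and $j/n\ge\frac12\min\{1,\phi(M)\}$. By the definition of $a$,
$$\lambda\ge2^{11}\eta a\qquad\text{and}\qquad\lambda\ge\lambda\tau\ge64M.\tag{4}$$

Fix any unit vector $u\in\mathbb R^k$. We apply Lemma 3.4 with $\pi=\bar\pi$ and $X=\frac{\eta\Gamma}{8n}\langle u,x\rangle$. To check its hypothesis, note that $\pi_i$ is the output law on $n$ copies of
$$\bar f_t-\frac{i\Gamma}{8n}\langle u,x\rangle .$$
Some record has weight $\eta_l\ge\eta/n$. Subtracting $\frac{\eta\Gamma}{8n\eta_l}\langle u,x\rangle$ from that one record changes the output law to $\pi_{i+1}$. All linear terms here have norm at most $\Gamma/4$, so both datasets are admissible by Lemma 3.5. Since the call is legal, all $Z_i$ are finite and consecutive $\pi_i$ are $(\epsilon,\delta)$-indistinguishable.

Write $\bar x=\mathbb E_{\bar\pi}x$. As $j\epsilon\le\min\{M,\sqrt{M\kappa}\}$, Lemma 3.4 gives
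$$\mathbb E_{\bar\pi}e^{\lambda\langle u,x-\bar x\rangle}\le e^{12M}\qquad\text{for every unit vector }u.\tag{5}$$
The point $\bar x$ does not depend on $u_t$. There are two cases.

- *Suppose $\|\bar x\|\le4$.* By Fact B.3, $\langle u_t,\bar x\rangle\ge-\tau/4$ except with probability $p$. On that event, use $h_t\ge\langle u_t,x\rangle$ in (3) and take $u=-u_t$ in (5). With (4), this gives $U\le e^{-\lambda\tau/2+\lambda\tau/4+12M}\le e^{-4M}\le p$.
- *Suppose $\|\bar x\|>4$.* Take $u=-\bar x/\|\bar x\|$. Then $\langle u,x-\bar x\rangle\ge2$ on $B$, so (5) gives $\bar\pi(B)\le e^{12M-2\lambda}$. By (3) and (4), $U\le e^{12M-\lambda}\le p$.

In both cases (2) yields $\mathbb E\,\pi_{f_t}(S)\le4p+p+2p=7p$. ∎

### D.4 Proof of Theorem 3.1

**The transcript.** Compare the real execution on $n$ copies of $f$ with an ideal execution, in which each call of round $t$ is answered from $\pi_{f_t}$. The two executions share the hidden vectors and the algorithm's coins. While their transcripts agree they make the same calls, and we couple the answers maximally.

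In the ideal execution, the vectors $(u_s,v_s)_{s\ge t}$ are independent of the earlier vectors, the coins, and the transcript before round $t$. Lemma 3.6 therefore applies conditionally to each call of round $t$. Summing over the calls, the two executions differ with probability at most $5Tqp$.

**The value of the output.** The ideal output $\hat\theta$ is independent of $u_T$. By Fact B.3, the event that $\hat\theta\in B$ and $h_T(\hat\theta)<-\tau$ has probability at most $p$. Recall that $f>0$ outside $B$. Off this event, therefore,
$$f(\hat\theta)\ge-a(2T+1)\tau\ge-\frac{a}{8\sqrt T}.$$

**The minimum.** By Fact B.3, except with probability $2T^2p$, we have $|\langle u_s,u_t\rangle|\le1/(2T)$ and $|\langle v_s,v_t\rangle|\le1/(2T)$ for all $s\ne t$. On this event consider the point with
$$x=-\frac1{2\sqrt T}\sum_tu_t,\qquad y=-\frac1{2\sqrt T}\sum_tv_t .$$
Both blocks have norm at most $1$, so $f_0=-a$ there. Also $h_t\le-1/(4\sqrt T)$ for every $t$. Hence $\min f\le-a/(4\sqrt T)$.

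**Conclusion.** Since $T\le2q$, the three exceptional events have total probability at most $(5Tq+1+2T^2)p\le19q^2p<1/2$. The real risk, averaged over the hidden vectors, is thus at least $a/(16\sqrt T)$. Some choice of the vectors attains this average, and its dataset is admissible by Lemma 3.5.

Finally, $M\gtrsim m/r^3$, and $\phi(bs)\ge b\,\phi(s)$ for $0<b\le1$. Therefore $a\gtrsim\min\{G_{m-1},G_{k-1}\phi(m/r^3)\}$. For general $C$, replace each loss $\ell(\theta)$ by $\frac C3\ell(3\theta/C)$. ∎

### D.5 Proof of Corollary 3.2

Apply Fact B.4 twice: to $G$-Lipschitz losses of the first $k$ coordinates, and to $G_k$-Lipschitz losses of all $d$ coordinates. Both families are admissible. Next apply Theorem 3.1 with $m=d$. Here $d/r^3\ge\kappa$, so $\phi(d/r^3)=\sqrt d/(Nr^{3/2})$. The three bounds together give
$$\mathcal R(r,q)\gtrsim\frac{GC\sqrt k}N+\frac{G_kC\sqrt d}N+C\min\Big\{\frac{G_k}{\sqrt r},\frac{G\sqrt d}{Nr^2}\Big\}.\tag{6}$$

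Under the hypothesis of (a), the minimum equals $G_k/\sqrt r$, and Theorem 2.1 matches (6).

In (b), Theorem 2.1 gives sufficiency. For necessity, suppose that $\mathcal R(r,q)=O(GC\sqrt k/N)$. The second term of (6) forces $G_k=O(G\sqrt{k/d})$. The second entry of the minimum exceeds $G\sqrt k/N$ by the factor $\sqrt{d/(kr^4)}$, which tends to infinity. So the first entry must be $O(G\sqrt k/N)$, that is, $G_k=O(G\sqrt{rk}/N)$. ∎

### D.6 Proof of Corollary 3.3

Let $m=\lceil N^{2/(1+2c)}\rceil$ and $k=\lceil Ar^3\log(2q)\rceil=N^{o(1)}$. Then $G_{m-1}$ and $G_{k-1}\phi(m/r^3)$ are both $GN^{-2c/(1+2c)+o(1)}$, and Theorem 3.1 gives the lower bound. Theorem 2.1 with one call and rank $m$ gives the matching upper bound $O(GC\sqrt m/N+G_mC)$.

For the last claim we use anisotropic noise, as in [ADF+21]. Put $\omega=c+1/2$, so that $1<\omega<2c$. Grouping coordinates into dyadic blocks shows that every subgradient $g$ of an admissible loss satisfies
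$$\sum_jj^\omega g_j^2\le\sum_{s\ge0}2^{(s+1)\omega}G^22^{-2cs}=:H^2=O_c(G^2).$$
Run $J=\lceil N^2\rceil$ steps of full-batch subgradient descent from the origin. At each step, add independent Gaussian noise of variance $16H^2J\,j^{-\omega}/N^2$ to coordinate $j$ of the averaged subgradient.

By Fact B.1, each step is $\frac{N}{2n\sqrt J}$-GDP, so the run is $(\epsilon,\delta)$-DP. Since $\sum_jj^{-\omega}<\infty$, the noisy subgradients have second moment $O_c(G^2)$. Inequality (1), applied to all coordinates with the best step size, shows that the average iterate has risk $O_c(GC/\sqrt J)=O_c(GC/N)$. ∎
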